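\documentclass[twocolumn]{autart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}

\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dW}{d_{\mathrm{W}}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\begin{frontmatter}

\title{Dissipativity Is Typical in Discounted Economic MPC of Contracting Systems with Finitely Many Inputs, Hard Constraints and Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stability results for discounted economic Model Predictive Control (MPC) assume a dissipativity condition, and little is known about how often it holds. In this paper we consider contracting systems on a compact state space, with finitely many inputs, Lipschitz costs and hard constraints, and i.i.d.\ disturbances of arbitrary distribution. We prove that, for almost every perturbation of the stage cost and of the constraint bound, optimal trajectories converge pathwise to finitely many trajectories, the distribution of the state converges exponentially to a periodic regime, and strong discounted strict dissipativity holds with respect to the set of periodic distributions. Convexity, controllability, irreducibility and continuity of the value function are not required. In the absence of disturbances, MPC with a long enough horizon and no terminal constraint stabilizes exactly the optimal periodic orbits. Examples show that none of the finite input set, the contraction and the two perturbations can be dropped.
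\end{abstract}

\end{frontmatter}

\section{Introduction}

Economic Model Predictive Control (MPC) optimizes a criterion which need not penalize the distance from a reference. The long-run behavior of the closed loop is then an outcome of the optimization rather than a design choice. When the cost is discounted, as is customary in economics and in Markov Decision Processes (MDPs), this behavior can be very complicated~\cite{Boldrin}.

The stability theory therefore proceeds by assumptions. Detectability and controllability conditions are used in~\cite{Postoyan}, and discounted dissipativity in~\cite{Gaitsgory,GMKW}. Zanon and Gros~\cite{ZG} introduced \emph{Strong Discounted Strict Dissipativity} (SDSD) and proved that it yields asymptotic stability. They left open its necessity, the finite-horizon case and the stochastic case. Dissipativity was later formulated for MDPs in terms of probability distributions~\cite{GZ,KG}, again as an assumption. Since SDSD involves the optimal value function, it can rarely be checked in advance. This raises a basic question: should one expect a constrained, stochastic, discounted problem to be dissipative, and its optimal closed loop to settle?

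In this paper we give a positive answer for contracting systems on a compact state space with finitely many inputs, such as stable plants actuated by switches or valves. The cost and the constraint function are arbitrary Lipschitz functions, and the constraints must hold almost surely. The disturbances are i.i.d.\ and may be discrete, singular, continuous or absent. For almost every perturbation of the cost and of the constraint bound, we prove the following.
\begin{itemize}
\item For almost every disturbance sequence, finitely many locally stable optimal trajectories attract all the others (Theorem~\ref{thm:path}).
\item The optimal closed loop has a spectral gap. It has finitely many ergodic distributions, and the distribution of the state converges exponentially to a periodic sequence (Theorem~\ref{thm:law}).
\item SDSD holds with respect to the set of periodic distributions (Theorem~\ref{thm:sdsd}).
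\item For long horizons, MPC recovers this behavior: approximately, with a terminal constraint, in the stochastic case, and exactly, without one, in the deterministic case (Theorem~\ref{thm:mpc}).
\end{itemize}

There are two obstacles. Because of the constraints, the value function is in general discontinuous, and the set on which the optimal input switches has no known geometry. Because of the noise, this set can meet the support of the stationary distribution for all small perturbations. We overcome the first by monotonicity in the constraint bound. For the second we use a self-improving estimate: any bound on the growth rate of the number of optimal input sequences implies a smaller one, until the rate is zero.

Section~\ref{sec:prelim} sets up the problem and recalls SDSD. Section~\ref{sec:main} contains the results, their proofs and a comparison with the literature. Section~\ref{sec:examples} discusses examples, and Section~\ref{sec:conclusions} concludes.

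\section{Preliminaries}
\label{sec:prelim}

We study the system
\begin{align}
\label{eq:sys}
x_{k+1}=f(x_k,u_k,w_k),
\end{align}
where $f:\XX\times\UU\times\WW\to\XX$ is Borel, and the disturbances $w_k$, defined for all integers $k$, are i.i.d.\ in a standard Borel space $\WW$. In the \emph{deterministic case}, $\WW$ is a single point. The stage cost is $L(x,u)$ and the constraint is $h(x,u)\le c$. We take $h$ scalar, since several constraints can be replaced by their maximum.

\begin{Assumption}
\label{ass:sys}
$(\XX,d)$ is a compact metric space, $\UU$ is finite with $|\UU|\ge2$, and $L$, $h$ are Lipschitz in $x$. There is $a\in\,]0,1[$ such that, for all $x,y,u,w$,
\begin{align*}
d(f(x,u,w),f(y,u,w))\le a\,d(x,y).
\end{align*}
\end{Assumption}
We scale $d$ so that $\XX$ has diameter at most $1$. The assumption covers every system on a compact invariant subset of $\mathbb{R}^n$ whose trajectories, under common inputs and disturbances, satisfy $\|x_k-y_k\|\le Ca^k\|x_0-y_0\|$. Indeed, one can take for $d(x_0,y_0)$ the supremum of $a^{-k}\|x_k-y_k\|$ over $k$, inputs and disturbances.

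\begin{Assumption}
\label{ass:pert}
The functions $e_1,e_2,\ldots$ on $\XX\times\UU$ have summable supremum norms and summable Lipschitz constants. Their linear span is uniformly dense in the continuous functions.
\end{Assumption}
Fix a compact interval $I$ of positive length. We consider the problems with constraint bound $c$ and stage cost
\begin{align*}
L_\theta:=L+\sum_j s_je_j,\quad \theta=(s,c)\in\Theta:=[-1,1]^{\mathbb{N}}\times I.
\end{align*}
The space $\Theta$ is compact in the product topology. ``Almost every $\theta$'' refers to the product $m$ of the uniform distributions. For $\XX\subset\mathbb{R}^n$, one can take for $e_j$ the products of a monomial in $x$ and the indicator of an input, scaled so that the perturbation is as small as desired in a given $C^r$ norm. Since $L$ is arbitrary, this is the notion of prevalence of~\cite{HSY}.

An \emph{input process} is a sequence $u_k$ of Borel functions of $w_0,\ldots,w_{k-1}$. For a fixed $\gamma\in\,]0,1[$, the problem is
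\begin{subequations}
\label{eq:ocp}
\begin{align}
V_\theta(x_0):=\inf\ &\EE\sum_{k=0}^\infty\gamma^kL_\theta(x_k,u_k)\\
\mathrm{s.t.}\ &h(x_k,u_k)\le c\ \text{ a.s.},\ \forall\,k\ge0,
\end{align}
\end{subequations}
with the infimum taken over input processes. We denote by $\XX_c$ the set of $x_0$ for which~\eqref{eq:ocp} is feasible, and define
\begin{align*}
\ZZ_c:=\{(x,u)\mid h(x,u)\le c,\ f(x,u,w)\in\XX_c\text{ a.s.}\}.
\end{align*}
Statements about the closed loop are understood for $\XX_c\neq\emptyset$. An \emph{optimal trajectory} is a solution of~\eqref{eq:sys} in $\XX_c$ in which each $u_k$ is an optimal first input for~\eqref{eq:ocp} at $x_k$. A trajectory is \emph{complete} if it is defined for all integers $k$. The letter $C$ denotes constants which may change from line to line.

\subsection{Dissipativity for Discounted Problems}

We use the term \emph{law} for a Borel probability measure, and write $\dW$ for the 1-Wasserstein distance. Given a law $\nu$ on $\ZZ_c$, let $\mu$ be its state marginal, and let $\mu_+$ be the law of $f(x,u,w)$ with $(x,u)\sim\nu$ and $w$ independent. We write $V_\theta[\mu]:=\int V_\theta\dd\mu$, and similarly for other functions. The class $\mathcal{K}$ consists of the continuous, strictly increasing functions on $[0,\infty[$ which vanish at zero.

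\begin{Definition}[SDSD]
\label{def:sdsd}
SDSD holds with respect to a set $\cP$ of laws on $\XX_c$ if there are $\rho\in\mathcal{K}$ and a bounded functional $\lambda$ such that, for all laws $\nu$ on $\ZZ_c$,
\begin{subequations}
\label{eq:sdsd}
\begin{align}
&L_\theta[\nu]+\lambda(\mu)-\gamma\lambda(\mu_+)\ge\rho(\dW(\mu,\cP)),\label{eq:sdsd1}\\
&L_\theta[\nu]+\lambda(\mu)-\lambda(\mu_+)\nonumber\\
&\hspace{4em}+(\gamma-1)V_\theta[\mu_+]\ge\rho(\dW(\mu,\cP)),\label{eq:sdsd2}
\end{align}
\end{subequations}
and $\lambda(\mu)+V_\theta[\mu]$ vanishes on $\cP$ and tends to zero with $\dW(\mu,\cP)$.
\end{Definition}
For a deterministic system, Dirac laws and a single steady state, \eqref{eq:sdsd} are the two inequalities of~\cite{ZG}. The last requirement replaces the assumption made there that $\lambda$ and the value function vanish and are continuous at the steady state. The formulation in terms of laws follows~\cite{GZ,KG}. We allow a set $\cP$ because a system with finitely many inputs is often best operated periodically, and because in discounted problems the long-run regime can depend on the initial state~\cite{GK}.

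\section{Typical Stability and Dissipativity}
\label{sec:main}

We first replace the constraint by an exact, discontinuous penalty. We then prove a counting lemma for families of feedback laws, and show that it applies to the optimal ones. The stability and dissipativity results are derived from the resulting estimate.

\subsection{An Equivalent Unconstrained Problem}

The following level-set description is of a kind familiar from viability theory.

\begin{Lemma}
\label{lem:level}
Suppose that Assumption~\ref{ass:sys} holds. There are Lipschitz functions $\psi$ and $H$, independent of $c$, such that $\XX_c=\{\psi\le c\}$ and $\ZZ_c=\{H\le c\}$. After deleting a null set from $\WW$, we have $f(x,u,w)\in\XX_c$ for all $c$, all $(x,u)\in\ZZ_c$ and all $w$.
\end{Lemma}
\begin{pf}
With the infimum over input processes, define
\begin{align*}
\psi(x_0)&:=\inf\ \esssup\ \sup_{k\ge0}h(x_k,u_k),\\
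H(x,u)&:=\max\{h(x,u),\ \esssup_w\psi(f(x,u,w))\}.
\end{align*}
Applying the same input process from two initial states shows that $\psi$, and hence $H$, is Lipschitz. Outside a single null set of $w$, the inequality $\psi(f(x,u,w))\le H(x,u)$ holds for all $u$ and a countable dense set of $x$. By continuity it then holds for all $x$.

If an input process keeps $h\le c'$ almost surely, Fubini's theorem gives $H(x_0,u_0)\le c'$. Hence $\min_uH(x,u)\le\psi(x)$. A Borel policy which minimizes $H$ therefore keeps both $\psi$ and $h$ at most $\psi(x_0)$. This proves $\{\psi\le c\}\subseteq\XX_c$. The reverse inclusion is immediate, and the other claims follow. $\hfill\qed$
\end{pf}

Let $\bar L$ bound $|L_\theta|$ for all $\theta\in\Theta$, and fix $K>2\bar L/(1-\gamma)$. For every $x_0\in\XX$, define
\begin{align*}
Q_\theta(x_0,u):=\inf_{u_0=u}\EE\sum_{k=0}^\infty\gamma^k\big(L_\theta+K\mathbf{1}_{\{H>c\}}\big)(x_k,u_k),
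\end{align*}
where the input process is unconstrained. This is an MDP with bounded Borel cost and finitely many inputs. Thus $Q_\theta$ is the uniform limit of value iteration, it is jointly Borel in $(\theta,x)$, and every Borel policy which minimizes it is optimal~\cite{BS}.

If $x\in\XX_c$, then $\min_uQ_\theta(x,u)\le\bar L/(1-\gamma)$, whereas $H(x,u)>c$ implies $Q_\theta(x,u)>\bar L/(1-\gamma)$. By Lemma~\ref{lem:level}, the penalized problem and~\eqref{eq:ocp} therefore have the same value and the same optimal inputs on $\XX_c$. We extend $V_\theta$ to $\XX$ as $\min_uQ_\theta$, and set $A_\theta:=Q_\theta-V_\theta\ge0$. On $\ZZ_c$, the Bellman equation reads
\begin{align}
\label{eq:adv}
A_\theta(x,u)=L_\theta(x,u)+\gamma\EE V_\theta(f(x,u,w))-V_\theta(x).
\end{align}
Since $A_\theta$ can be discontinuous, we also use its lower semicontinuous envelope $\underline{A}_\theta(x,u)\le A_\theta(x,u)$, taken jointly in $(\theta,x)$, and the set
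\begin{align}
\label{eq:Gamma}
\Gamma_\theta(x):=\{u\mid\underline{A}_\theta(x,u)=0\}.
\end{align}
This set contains the optimal inputs, and its graph in $\Theta\times\XX\times\UU$ is closed.

\subsection{Counting Input Sequences}

In this subsection, $\Gamma_\theta(x)\subseteq\UU$ is any family of nonempty sets with closed graph. A \emph{$\Gamma_\theta$-trajectory} is a solution of~\eqref{eq:sys}, from any initial state in $\XX$, with $u_k\in\Gamma_\theta(x_k)$.

\begin{Definition}
For $\varepsilon\ge0$, a state $y$ is \emph{$\varepsilon$-ambiguous} for $\theta$ if $\bigcup_{d(x,y)\le\varepsilon}\Gamma_\theta(x)$ has more than one element. Let $b:=a^{1/4}$, and let $E_k(\theta)$ be the event that some $\Gamma_\theta$-trajectory starting at time $0$ has an $a^k$-ambiguous state $x_k$. We call $\theta$ \emph{regular} if there is $C$ such that
\begin{align}
\label{eq:regular}
\PP(E_k(\theta))\le Cb^k,\qquad\forall\,k\ge0.
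\end{align}
\end{Definition}
The set of $(\theta,y,\varepsilon)$ such that $y$ is $\varepsilon$-ambiguous for $\theta$ is closed.\footnote{The events we use state that some point of a compact set generates a finite trajectory lying in given closed sets. Such an event is the zero set of the minimum of a sum of distances which is continuous in that point and Borel in the other arguments, so it is Borel. Events concerning infinite trajectories reduce to these by compactness.} Note that $E_k(\theta)$ concerns all initial states at once.

\begin{Lemma}
\label{lem:count}
Suppose that Assumption~\ref{ass:sys} holds, and that almost every $\theta_0$ has a neighborhood $B$ and a constant $C$ such that, for all $y\in\XX$ and $\varepsilon>0$,
\begin{align}
\label{eq:small}
m\{\theta\in B\mid y\text{ is $\varepsilon$-ambiguous for }\theta\}\le C\sqrt\varepsilon.
\end{align}
Then almost every $\theta$ is regular.
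\end{Lemma}
\begin{pf}
For a nonempty closed $B\subseteq\Theta$, let $\mathcal{W}_k(B)\subseteq\UU^k$ be the random set of words $(u_0,\ldots,u_{k-1})$ generated by $\Gamma_\theta$-trajectories with $\theta\in B$. Let $n_k(B):=\EE|\mathcal{W}_k(B)|$. Splitting a word in two and using the independence of the disturbances gives
\begin{align}
\label{eq:submult}
n_{k+j}(B)\le n_k(B)\,n_j(B).
\end{align}
Hence $\kappa(\theta):=\lim_kk^{-1}\log n_k(\{\theta\})$ exists and lies in $[0,\log|\UU|]$. Let $\bar\kappa$ be its essential supremum, and define $\eta>0$ by $\mathrm{e}^{2\eta}=1/b$.

Take $\theta_0$ as in the hypothesis, with $\kappa(\theta_0)\le\bar\kappa$. Choose $N$ with $n_N(\{\theta_0\})<\mathrm{e}^{(\bar\kappa+\eta)N}$. As closed neighborhoods $B$ shrink to $\theta_0$, the sets $\mathcal{W}_N(B)$ decrease to $\mathcal{W}_N(\{\theta_0\})$, because $\XX$ is compact and the graph is closed. By~\eqref{eq:submult}, we can thus choose $B$ such that both~\eqref{eq:small} and
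\begin{align}
\label{eq:growth}
n_k(B)\le C\mathrm{e}^{(\bar\kappa+\eta)k},\qquad\forall\,k,
\end{align}
hold.

Fix a reference state, and let $y_k(v)$ be the random state reached from it with the word $v\in\UU^k$. This state does not depend on $\theta$. Let $r_k(\theta)$ be the expected number of $v\in\mathcal{W}_k(\{\theta\})$ for which $y_k(v)$ is $2a^k$-ambiguous for $\theta$. For fixed disturbances, apply~\eqref{eq:small} to each $y_k(v)$ with $v\in\mathcal{W}_k(B)$. Fubini's theorem and~\eqref{eq:growth} give
\begin{align*}
\int_Br_k\dd m\le Ca^{k/2}n_k(B)\le Cb^{2k}\mathrm{e}^{(\bar\kappa+\eta)k}.
\end{align*}
Therefore $\sum_kr_k\,b^{-2k}\mathrm{e}^{-(\bar\kappa+2\eta)k}$ is integrable on $B$. The admissible $\theta_0$ have full measure and are covered by countably many such neighborhoods. Thus, for almost every $\theta\in\Theta$,
\begin{align}
\label{eq:rk}
r_k(\theta)\le C(\theta)\,(b\,\mathrm{e}^{\bar\kappa})^k,\qquad\forall\,k.
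\end{align}

Every trajectory with inputs $v$ satisfies $d(x_k,y_k(v))\le a^k$. A word which is not counted in $r_k(\theta)$ consequently has only one continuation, so that
\begin{align*}
n_{k+1}(\{\theta\})\le n_k(\{\theta\})+|\UU|\,r_k(\theta).
\end{align*}
With~\eqref{eq:rk}, this yields $\bar\kappa\le\max\{0,\bar\kappa+\log b\}$, which forces $\bar\kappa=0$. Finally, if $x_k$ is $a^k$-ambiguous, then $y_k(v)$ is $2a^k$-ambiguous. Hence $\PP(E_k(\theta))\le r_k(\theta)$, and~\eqref{eq:rk} gives~\eqref{eq:regular}. $\hfill\qed$
\end{pf}

\subsection{Regularity of the Optimal Feedback}

We return to the family~\eqref{eq:Gamma} and verify~\eqref{eq:small}. The first lemma shows that the jumps of $Q_\theta$ are small on average over the constraint bound.

\begin{Lemma}
\label{lem:jump}
Suppose that Assumptions~\ref{ass:sys}, \ref{ass:pert} hold. There is a Borel function $J_\theta(y,\varepsilon)\ge0$, nondecreasing in $\varepsilon>0$, with $\int J_\theta(y,\varepsilon)\dd m(\theta)\le C\varepsilon$ uniformly in $y$, such that
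\begin{align*}
u\in\Gamma_\theta(x),\ d(x,y)\le\varepsilon\ \Longrightarrow\ A_\theta(y,u)\le J_\theta(y,\varepsilon).
\end{align*}
\end{Lemma}
\begin{pf}
The function $c\mapsto Q_{(s,c)}(y,u)$ is defined on $\mathbb{R}$, is nonincreasing, and has total variation at most $K/(1-\gamma)$. Let $\theta=(s,c)$, $\theta'=(s',c')$ and $x'$ satisfy
\begin{align*}
d(x',y)\le2\varepsilon,\quad|c'-c|\le\varepsilon,\quad\|L_{\theta'}-L_\theta\|_\infty\le\varepsilon.
\end{align*}
Under a common input process, the trajectories from $x'$ and $y$ stay within $2\varepsilon$ of each other. Since $H$ and $L_\theta$ are uniformly Lipschitz, there is a constant $\ell$ such that
\begin{align*}
Q_{(s,c+\ell\varepsilon)}(y,u)-\ell\varepsilon&\le Q_{\theta'}(x',u)\\
&\le Q_{(s,c-\ell\varepsilon)}(y,u)+\ell\varepsilon.
\end{align*}
Define
\begin{align*}
J_\theta(y,\varepsilon):=2\ell\varepsilon+2\sum_u\big(Q_{(s,c-\ell\varepsilon)}-Q_{(s,c+\ell\varepsilon)}\big)(y,u).
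\end{align*}
By monotonicity, $|Q_{\theta'}(x',u)-Q_\theta(y,u)|\le J_\theta(y,\varepsilon)/2$ for every $u$. Hence $|A_{\theta'}(x',u)-A_\theta(y,u)|\le J_\theta(y,\varepsilon)$. Letting $(\theta',x')\to(\theta,x)$ with $A_{\theta'}(x',u)\to0$ proves the implication. The integral over $c\in\mathbb{R}$ of each term of the sum is at most $2\ell\varepsilon K/(1-\gamma)$, which proves the bound. $\hfill\qed$
\end{pf}

Next we show that the cost perturbation can separate the values of two inputs. Call a state $x$ \emph{returning} if some word of length $k\ge1$ leads from $x_0=x$ to $x_k=x$ with positive probability.

\begin{Lemma}
\label{lem:trans}
Suppose that Assumptions~\ref{ass:sys}, \ref{ass:pert} hold. The returning states form a countable set. Every other state has an open neighborhood $O$ and a constant $C$ such that, for all $y\in O$, $u\ne u'$ and $\delta>0$,
\begin{align}
\label{eq:trans}
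m\{\theta\mid|Q_\theta(y,u)-Q_\theta(y,u')|\le\delta\}\le C\delta.
\end{align}
\end{Lemma}
\begin{pf}
For a given word and given disturbances, $x_0\mapsto x_k$ is a contraction and has a unique fixed point. The returning states are the atoms of these countably many random fixed points, so they form a countable set.

Let $\hat x$ not be returning, and choose $T$ with $\gamma^T/(1-\gamma)\le1/4$. Choose $r>0$ so small that, starting from $\hat x$, the probabilities of $d(x_k,\hat x)<3r$ sum to at most $1/4$ over all words of lengths $1\le k<T$. Let $O$ be the open ball of radius $r$ around $\hat x$. From $y\in O$ and under any input process, the expected number of times $1\le k<T$ with $d(x_k,\hat x)<2r$ is then at most $1/4$.

Fix $u$. Take a continuous function on $\XX\times\UU$ with values in $[0,1]$ which equals $1$ on $O\times\{u\}$, and vanishes if $d(x,\hat x)\ge2r$ or the input differs from $u$. Approximate it uniformly, within $(1-\gamma)/8$, by a finite combination $e=\sum_jv_je_j$. For every input process starting from $y\in O$,
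\begin{align*}
\EE\sum_{k}\gamma^ke(x_k,u_k)\ \begin{cases}\ \ge7/8&\text{if }u_0=u,\\ \ \le5/8&\text{if }u_0\ne u.\end{cases}
\end{align*}
The cost of each input process is affine along the line $s+\tau v$, with this expectation as its slope. Hence $Q_\theta(y,u)-Q_\theta(y,u')$ increases in $\tau$ at rate at least $1/4$. The set in~\eqref{eq:trans} thus meets each such line in a $\tau$-interval of length at most $8\delta$. Since $v$ has finitely many nonzero entries, Fubini's theorem gives~\eqref{eq:trans}. $\hfill\qed$
\end{pf}

We can now prove the estimate on which the rest of the paper relies.

\begin{theorem}[Typical Regularity]
\label{thm:regular}
Suppose that Assumptions~\ref{ass:sys}, \ref{ass:pert} hold. Then almost every $\theta$ is regular for the family~\eqref{eq:Gamma}.
\end{theorem}
\begin{pf}
We first show that a fixed state $y$ is $0$-ambiguous only for a null set of $\theta$. By Lemma~\ref{lem:jump}, $J_\theta(y,\varepsilon)\to0$ as $\varepsilon\to0$ for almost every $\theta$. For such $\theta$, all inputs in $\Gamma_\theta(y)$ minimize $Q_\theta(y,\cdot)$.

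Suppose that there are two minimizers $u\ne u'$. Take optimal Borel policies for the penalized problem which select $u$ and $u'$, respectively, at $y$. Their discounted occupation measures $\sum_k\gamma^k\PP((x_k,u_k)\in\cdot\,)$ from $y$ differ, since only the first gives mass to $(y,u)$. By Assumption~\ref{ass:pert}, some $e_j$ has different integrals under them. Both integrals are supergradients of the concave function $s_j\mapsto V_\theta(y)$. With the other coordinates fixed, this happens for at most countably many $s_j$, which proves the claim.

By Lemma~\ref{lem:trans}, for almost every $\theta_0$ the compact set of $0$-ambiguous states therefore contains no returning state. Cover it by finitely many of the neighborhoods $O$ of that lemma. By closedness and compactness, there are a neighborhood $B$ of $\theta_0$ and $\varepsilon_0>0$ such that this cover contains every state which is $\varepsilon_0$-ambiguous for some $\theta\in B$.

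Let $\varepsilon\le\varepsilon_0$, and let $y$ lie in the cover. If $y$ is $\varepsilon$-ambiguous for $\theta$, Lemma~\ref{lem:jump} shows that either $J_\theta(y,\varepsilon)>\sqrt\varepsilon$, or
\begin{align*}
|Q_\theta(y,u)-Q_\theta(y,u')|\le\sqrt\varepsilon\quad\text{for some }u\ne u'.
\end{align*}
Each alternative has measure at most $C\sqrt\varepsilon$, by Markov's inequality and by~\eqref{eq:trans}, respectively. This proves~\eqref{eq:small} for $\varepsilon\le\varepsilon_0$. Enlarging $C$ extends it to all $\varepsilon$, and Lemma~\ref{lem:count} applies. $\hfill\qed$
\end{pf}

\begin{Remark}
\label{rem:finite}
Finitely many parameters suffice in two cases. If no state is returning, e.g., if the law of $f(x,u,w)$ never has atoms, then finitely many sets $O$ cover $\XX$. Only finitely many $e_j$ are then needed, and they can be chosen independently of $L$ and $h$. If $\gamma<1/2$, it suffices to add a constant price to each input: with $e$ the indicator of $u$, the rate $1/4$ above is replaced by $1-\gamma/(1-\gamma)>0$ on all of $\XX$.
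\end{Remark}

\subsection{Pathwise Stability}

We first identify the trajectories which take the place of the optimal steady state.

\begin{theorem}[Pathwise Stability]
\label{thm:path}
Suppose that Assumptions~\ref{ass:sys}, \ref{ass:pert} hold. For every regular $\theta$, hence for almost every $\theta$, there is an integer $M\ge1$ such that, almost surely:
\begin{enumerate}
\item[(a)] there are exactly $M$ complete optimal trajectories $(x^i_k,u^i_k)$, $i=1,\ldots,M$;
\item[(b)] there is a random $\tau<\infty$ such that every optimal trajectory starting in $\XX_c$ at time $0$ satisfies, for some $i$ and all $k\ge\tau$,
\begin{align*}
u_k=u_k^i,\qquad d(x_k,x_k^i)\le a^{k-\tau};
\end{align*}
\item[(c)] there is a random $r>0$ such that every optimal trajectory with $d(x_0,x^i_0)\le r$ satisfies $u_k=u^i_k$ and $d(x_k,x^i_k)\le a^kd(x_0,x^i_0)$ for all $k\ge0$.
\end{enumerate}
\end{theorem}
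\begin{pf}
If a complete $\Gamma_\theta$-trajectory is $0$-ambiguous at time $t$, then a time shift of $E_k(\theta)$ occurs for every $k$. By~\eqref{eq:regular} this has probability zero. Almost surely, therefore, complete $\Gamma_\theta$-trajectories have no $0$-ambiguous states, and those in $\XX_c$ are exactly the complete optimal trajectories.

Let $\Sigma_t$ be the set of input sequences $(u_k)_{k\ge t}$ of $\Gamma_\theta$-trajectories which start at time $t$ and stay in $\XX_c$. It is nonempty. By the Borel--Cantelli lemma, there is a random $k_0$ such that $E_k(\theta)$ fails for all $k\ge k_0$. Two trajectories sharing their first $k\ge k_0$ inputs are within $a^k$ at time $k$, so they also share the next input. Hence $|\Sigma_0|\le|\UU|^{k_0}$, and by stationarity all $\Sigma_t$ are almost surely finite.

Choose $R$ with $\PP(|\Sigma_0|\le R)>0$. By ergodicity, $|\Sigma_t|\le R$ for infinitely many $t<0$. A complete trajectory is determined by its inputs, because of the contraction. Thus $R+1$ complete optimal trajectories would give $R+1$ elements of $\Sigma_t$ for all sufficiently negative $t$, which is impossible. Their number is finite and shift invariant, hence almost surely a constant $M$.

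Call two input sequences equivalent if they eventually agree, and let $M_t$ be the number of classes in $\Sigma_t$. Restriction maps the classes of $\Sigma_{t-1}$ injectively to those of $\Sigma_t$, so $M_{t-1}\le M_t$. These variables have the same distribution, so they are almost surely equal and the maps are bijective. Each class of the finite set $\Sigma_0$ thus contains an element which is the restriction of an element of $\Sigma_t$ for arbitrarily negative $t$. Since $\XX_c$ is compact and the graph of $\Gamma_\theta$ is closed, a diagonal argument extends it to a complete trajectory in $\XX_c$. This proves $M\ge1$. It also proves (b), with $\tau$ a time after which all equivalent elements of $\Sigma_0$ agree.

Finally, $x^i_k$ is never $0$-ambiguous, and is not $a^k$-ambiguous for $k\ge k_0$. By closedness, there is $r>0$ such that no $x^i_k$ with $k\ge0$ is $ra^k$-ambiguous. Then (c) follows by induction on $k$. $\hfill\qed$
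\end{pf}

In the deterministic case, the time shift permutes the $M$ complete optimal trajectories. They are therefore periodic, and we denote by $\Omega$ the finite set of their states.

\subsection{Stability in Distribution}

Let $\pi$ be an optimal Borel policy on $\XX_c$, and define $P\varphi(x):=\EE\varphi(f(x,\pi(x),w))$. An initial law $\mu$ evolves as $\mu P^k$. We call $\mu$ \emph{periodic} if $\mu P^k=\mu$ for some $k\ge1$, and from now on $\cP$ is the set of periodic laws. Since $P$ need not preserve continuity, it is not evident that $\cP$ is nonempty.

We use Nussbaum's formula~\cite{Nussbaum} in the following form. Let $P$ be a bounded operator on a complex Banach space. Suppose that, for every $j$, the image of the unit ball under $P^{2j}$ is covered by finitely many sets of diameter at most $Cb^j$. Then the spectrum of $P$ in $\{|z|>\sqrt b\}$ consists of isolated eigenvalues of finite algebraic multiplicity.

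\begin{theorem}[Stability in Distribution]
\label{thm:law}
Suppose that Assumptions~\ref{ass:sys}, \ref{ass:pert} hold. For every regular $\theta$, hence for almost every $\theta$, the set $\cP$ does not depend on $\pi$ and is the convex hull of a nonempty finite set. There are finitely many ergodic invariant laws. Moreover, there are $C$ and $\beta<1$ such that, for every law $\mu$ on $\XX_c$, some $\bar\mu\in\cP$ satisfies
\begin{align}
\label{eq:mixing}
\dW(\mu P^k,\bar\mu P^k)\le C\beta^k,\qquad\forall\,k\ge0.
\end{align}
\end{theorem}
\begin{pf}
\emph{Step 1: a function space.} For bounded Borel $\varphi:\XX_c\to\mathbb{C}$, let $\osc(\varphi,x,\varepsilon)$ be the supremum of $|\varphi(y)-\varphi(y')|$ over $y,y'\in\XX_c$ in the open $\varepsilon$-ball around $x$. It is lower semicontinuous in $x$. With $x_k$ the closed-loop chain started at $x$, define
\begin{align*}
|\varphi|_*:=\sup_{k\ge0}\ \sup_{x\in\XX_c}\ b^{-k}\,\EE_x\osc(\varphi,x_k,a^k).
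\end{align*}
By Fatou's lemma, $|\cdot|_*$ is lower semicontinuous under pointwise convergence. Hence the functions with $\|\varphi\|:=\|\varphi\|_\infty+|\varphi|_*<\infty$ form a Banach space $\mathcal{B}$. It is closed under products. Since $a\le b$, a $1$-Lipschitz function has $|\varphi|_*\le2$.

Fix $k$. Outside an event of probability at most $Cb^k$, no $x_i$ with $i\ge k$ is $a^i$-ambiguous. In that case, every closed-loop trajectory started at time $k$ in the open $a^k$-ball around $x_k$, and driven by the same disturbances, uses the inputs of the chain. After $j$ steps it lies in the open $a^{k+j}$-ball around $x_{k+j}$. Therefore
\begin{align*}
&\EE_x\osc(P^j\varphi,x_k,a^k)\\
&\qquad\le\EE_x\osc(\varphi,x_{k+j},a^{k+j})+Cb^k\|\varphi\|_\infty,
\end{align*}
which gives
\begin{align}
\label{eq:LY}
|P^j\varphi|_*\le b^j|\varphi|_*+C\|\varphi\|_\infty,\qquad\forall\,j\ge0.
\end{align}
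In particular, the powers of $P$ are uniformly bounded on $\mathcal{B}$.

\emph{Step 2: the spectral gap.} Let $F_j\subseteq\XX_c$ be a finite set whose open $a^j$-balls cover $\XX_c$. Split the unit ball of $\mathcal{B}$ into finitely many pieces, such that the difference $\chi$ of two functions in one piece satisfies $|\chi|\le b^j$ on $F_j$. Then $|\chi(x_j)|\le b^j+\osc(\chi,x_j,a^j)$, so $\|P^j\chi\|_\infty\le3b^j$. Applying~\eqref{eq:LY} to $P^j\chi$ gives $\|P^{2j}\chi\|\le Cb^j$. By Nussbaum's formula and the boundedness of the powers, the spectrum on the unit circle consists of finitely many semisimple eigenvalues of finite multiplicity. The rest lies in a smaller disk.

These eigenvalues are roots of unity. Indeed, let $P\varphi=z\varphi$ with $|z|=1$ and $\varphi\ne0$. The bounded martingale $z^{-k}\varphi(x_k)$ converges to some $Y$ with $\EE_xY=\varphi(x)$. For an integer $q\ge1$, the function
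\begin{align*}
\varphi_q(x):=\EE_xY^q=\lim_kz^{-qk}P^k(\varphi^q)(x)
\end{align*}
belongs to $\mathcal{B}$ and satisfies $P\varphi_q=z^q\varphi_q$. It is nonzero, since $z^{-qk}\varphi_q(x_k)=\EE_x[Y^q\mid x_0,\ldots,x_k]\to Y^q$. Thus all powers of $z$ are eigenvalues, and $z$ has finite order. Consequently, there are $p\ge1$ and a finite-rank projection $\Pi$ such that $P^{pj}\to\Pi$ exponentially in operator norm.

\emph{Step 3: the limit laws.} By testing against $1$-Lipschitz functions, for $0\le i\le p$ the sequence $\mu P^{i+pj}$ converges in $\dW$ to a law $\bar\mu_i$, exponentially in $j$ and uniformly in $\mu$. Clearly $\bar\mu_p=\bar\mu_0$.

Let $D$ be the closed set of $0$-ambiguous states. Applying~\eqref{eq:regular} to the last $k$ steps shows that, for $n\ge k$, the law $\mu P^n$ gives mass at most $Cb^k$ to the open $a^k$-neighborhood of $D$. Hence the laws $\bar\mu_i$, and all periodic laws, give no mass to $D$. Off $D$ the policy is locally constant, so $P\varphi$ is continuous there whenever $\varphi$ is continuous. It follows that $\bar\mu_iP=\bar\mu_{i+1}$, which proves~\eqref{eq:mixing} with $\bar\mu=\bar\mu_0$.

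If $\mu$ is periodic, then $\mu=\bar\mu_0$. Thus $\cP$ is the set of invariant laws of $P^p$. Such a law satisfies $\int\varphi\dd\mu=\int\Pi\varphi\dd\mu$ for $\varphi\in\mathcal{B}$, so $\cP$ spans a finite-dimensional space. Distinct ergodic laws of a Markov kernel are mutually singular. Hence $P$ and $P^p$ have finitely many, and $\cP$ is the convex hull of those of $P^p$. Finally, all optimal policies agree off $D$, so $\cP$ does not depend on $\pi$. $\hfill\qed$
\end{pf}

\subsection{Strong Discounted Strict Dissipativity}

Dissipativity concerns all admissible inputs, so we must also control nearly optimal behavior. Call $\nu_0,\nu_1,\ldots$ an \emph{admissible sequence} if each $\nu_k$ is a law on $\ZZ_c$, with state marginal $\mu_k$ and successor law $\mu_{k+1}$. We write $d_k:=\dW(\mu_k,\cP)\le1$.

\begin{Lemma}
\label{lem:robust}
Suppose that Assumptions~\ref{ass:sys}, \ref{ass:pert} hold and that $\theta$ is regular. For every $\delta>0$ there are $T\ge1$ and $\eta\in\,]0,1]$ such that every admissible sequence with $\sum_{k<T}A_\theta[\nu_k]\le\eta$ satisfies $d_T\le\delta$. If also $d_0\le\eta$, then $d_k\le\delta$ for all $k\le T$.
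\end{Lemma}
\begin{pf}
Realize the sequence by a randomized Markov policy, and fix $j<T$. Let $G_\eta$ be the event that, for the given disturbances, some trajectory has $\underline{A}_\theta(x_k,u_k)\le\sqrt\eta$ for all $k<T$, and that at one of its times $j\le k<T$ two inputs satisfy $\underline{A}_\theta(x_k,\cdot)\le\sqrt\eta$. By compactness and lower semicontinuity, $G_\eta$ decreases, as $\eta\to0$, to a subset of $\bigcup_{k\ge j}E_k(\theta)$. By Markov's inequality,
\begin{align*}
\PP(u_k\ne\pi(x_k)\text{ for some }j\le k<T)\le\sqrt\eta+\PP(G_\eta).
\end{align*}
The left-hand side bounds $\dW(\mu_T,\mu_jP^{T-j})$. With~\eqref{eq:mixing},
\begin{align*}
d_T\le\sqrt\eta+\PP(G_\eta)+C\beta^{T-j},
\end{align*}
where $\lim_{\eta\to0}\PP(G_\eta)\le Cb^j$. Choosing first $j$, then $T$, and then $\eta$ proves the first claim.

For the second, consider laws $\nu^n$ with $A_\theta[\nu^n]\to0$ whose state marginals converge to some $\mu\in\cP$. Any weak limit $\nu$ of these has $\underline{A}_\theta[\nu]=0$. Since $\mu(D)=0$, we have $u=\pi(x)$ for $\nu$-almost every $(x,u)$. The successor laws therefore converge to $\mu P\in\cP$. As $\cP$ is compact, iterating this $T$ times gives the second claim after decreasing $\eta$. $\hfill\qed$
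\end{pf}

\begin{theorem}[Typical SDSD]
\label{thm:sdsd}
Suppose that Assumptions~\ref{ass:sys}, \ref{ass:pert} hold. For every regular $\theta$, hence for almost every $\theta$, SDSD holds with respect to the set $\cP$ of periodic laws.
\end{theorem}
\begin{pf}
For $i\ge1$, let $T_i,\eta_i$ be given by Lemma~\ref{lem:robust} with $\delta=2^{-i}$. Take an admissible sequence of length $n$, continued by $\pi$, and let $R:=\sum_{k<n}A_\theta[\nu_k]$. If $k\ge T_i$ and $d_k>2^{-i}$, the preceding $T_i$ terms of this sum exceed $\eta_i$. There are at most $T_iR/\eta_i$ such $k$. If $k<T_i$, then $d_k>2^{-i}$ requires $d_0>\eta_i$ or $R>\eta_i$. Hence
\begin{align*}
|\{k<n\mid d_k>2^{-i}\}|\le T_i\mathbf{1}_{\{d_0>\eta_i\}}+2T_iR/\eta_i.
\end{align*}
Define
\begin{align*}
\rho(r)&:=\sum_{i\ge1}2^{-i}\frac{\eta_i}{2T_i}\max\{r-2^{-i},0\},\\
\sigma(r)&:=\sum_{i\ge1}2^{-i}\mathbf{1}_{\{r>\eta_i\}}.
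\end{align*}
Then $\rho\in\mathcal{K}$, $\sigma\le1$, $\sigma(r)\to\sigma(0)=0$ as $r\to0$, and $\sum_{k<n}\rho(d_k)\le R+\sigma(d_0)$. Consider the available storage
\begin{align*}
S(\mu):=\sup\ \sum_{k<n}\big(\rho(d_k)-A_\theta[\nu_k]\big),
\end{align*}
where the supremum is over $n\ge0$ and admissible sequences with $\mu_0=\mu$. It satisfies $0\le S(\mu)\le\sigma(\dW(\mu,\cP))$ and, by concatenation,
\begin{align}
\label{eq:storage}
A_\theta[\nu]+S(\mu)-S(\mu_+)\ge\rho(\dW(\mu,\cP)).
\end{align}
Set $\lambda(\mu):=S(\mu)-V_\theta[\mu]$, which is bounded and has the required behavior at $\cP$. By~\eqref{eq:adv}, the left-hand sides of~\eqref{eq:sdsd2} and~\eqref{eq:storage} coincide. That of~\eqref{eq:sdsd1} exceeds them by $(1-\gamma)S(\mu_+)\ge0$. $\hfill\qed$
\end{pf}

In the deterministic case, $\cP$ consists of all laws on $\Omega$. Restricting to Dirac laws gives the pointwise inequalities of~\cite{ZG} on $\ZZ_c$, with $d(x,\Omega)$ in place of the distance from the steady state. The storage function is continuous at $\Omega$ relative to $\XX_c$, because $V_\theta$ is, by Theorem~\ref{thm:path}(c).

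\subsection{Finite Prediction Horizons}

Fix a bounded Borel terminal cost $V_\mathrm{f}$. At each time, MPC with horizon $N$ minimizes
\begin{align*}
\EE\Big[\sum_{k<N}\gamma^kL_\theta(x_k,u_k)+\gamma^NV_\mathrm{f}(x_N)\Big]
\end{align*}
over input processes with $h(x_k,u_k)\le c$ almost surely for $k<N$, and applies the first input.

\begin{theorem}
\label{thm:mpc}
Suppose that Assumptions~\ref{ass:sys}, \ref{ass:pert} hold. For almost every $\theta$, the following holds for initial conditions in $\XX_c$.
\begin{enumerate}
\item[(a)] Add the terminal constraint $x_N\in\XX_c$ a.s. For every $\delta>0$ there are $N_0,k_0$ such that the closed-loop laws satisfy $\dW(\mu_k,\cP)\le\delta$ for all $N\ge N_0$ and $k\ge k_0$.
\item[(b)] In the deterministic case and without terminal constraint, there are $N_0,k_0,C$ such that, for $N\ge N_0$, MPC is recursively feasible, its inputs are optimal for~\eqref{eq:ocp} at all times $k\ge k_0$, and
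\begin{align*}
d(x_k,\Omega)\le Ca^kd(x_0,\Omega),\qquad\forall\,k\ge0.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{pf}
(a) With the terminal constraint, the problem is solved by $N$ steps of value iteration over $\ZZ_c$. The applied input therefore satisfies $A_\theta\le2\gamma^N\|V_\mathrm{f}-V_\theta\|_\infty$. Apply Lemma~\ref{lem:robust} to the $T$ steps preceding time $k$.

(b) Fix $u^0\in\UU$, and let $\Gamma'_\theta(x):=\UU$ if $\psi(x)=c$, and $\Gamma'_\theta(x):=\{u^0\}$ otherwise. The graph is closed. A state $y$ is $\varepsilon$-ambiguous for this family only if $|\psi(y)-c|\le C\varepsilon$, so Lemma~\ref{lem:count} applies. For almost every $\theta$, it follows that no infinite trajectory has $\psi(x_k)=c$ for all $k$. Fix such a $\theta$ which is also regular for~\eqref{eq:Gamma}.

There is $n$ such that feasibility for $n$ steps implies $x_0\in\XX_c$. Otherwise, there would be arbitrarily long trajectories with $h\le c$ starting outside $\XX_c$. All their states lie outside $\XX_c$. A limit of them is an infinite feasible trajectory with $\psi\ge c$, hence with $\psi=c$, which we excluded.

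For $N>n$, every feasible prediction thus has $x_k\in\XX_c$ for $k\le N-n$. This gives recursive feasibility. Continue the minimizing prediction optimally from $x_{N-n}$, and compare its cost with that of a truncated solution of~\eqref{eq:ocp}. This shows that the applied input satisfies $A_\theta\le C\gamma^{N-n}$.

By~\eqref{eq:regular}, there is $k_0$ such that $E_{k_0}(\theta)$ does not occur. By compactness, there is $\eta>0$ with the following property: if $\underline{A}_\theta\le\eta$ for $k_0$ consecutive steps, only one input satisfies $\underline{A}_\theta\le\eta$ at the next state. For large $N$, all inputs from time $k_0$ on are therefore optimal, and Theorem~\ref{thm:path}(b) gives $d(x_k,\Omega)\le Ca^k$.

The states in $\Omega$ are not $0$-ambiguous. After decreasing $\eta$, there is thus $r>0$ such that, within distance $r$ of each of them, only its optimal input satisfies $\underline{A}_\theta\le\eta$. For large $N$ and $d(x_0,\Omega)\le r$, we obtain $d(x_k,\Omega)\le a^kd(x_0,\Omega)$. The two estimates together prove the claim. $\hfill\qed$
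\end{pf}

\subsection{Relationship with Other Results}

In~\cite{ZG,GZ,KG} dissipativity is a hypothesis, whereas here it is a conclusion. It is also a hypothesis in economic MPC for periodic operation~\cite{MG,Mair}. For finite input sets, convergence to a limit cycle is enforced in~\cite{Xu} by designing the MPC problem around a precomputed cycle. Pathwise and distributional turnpike properties are related to stochastic dissipativity in~\cite{Schiessl}. These works are not restricted to contracting systems. On the other hand, they do not address whether a given economic problem should be expected to have a stable regime.

Typical periodicity of optimal solutions is a central theme of ergodic optimization. Contreras~\cite{Contreras} proved it for generic Lipschitz costs over expanding maps, and prevalence results are given in~\cite{GSZ,HKL}. A discounted version is studied under a twist condition in~\cite{Lopes}. These works are deterministic, and they do not include inequality constraints which make the value function discontinuous.

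Typical periodicity is also known for deterministic piecewise contractions with a prescribed partition~\cite{NPR,GP,JL}. We borrow from this literature the idea of counting itineraries and excluding the parameters for which one of them ends near the switching set. In our case that set is produced by the optimization and has no known regularity. Lemma~\ref{lem:count} requires no prior bound on the number of itineraries, and it allows noise.

Some other ingredients are classical. Obtaining generic uniqueness from concavity goes back to Ma\~n\'e~\cite{Mane}. Oscillation seminorms were used by Keller~\cite{Keller}, and the combination of an inequality like~\eqref{eq:LY} with Nussbaum's formula is due to Hennion~\cite{Hennion}. The passage from a turnpike property to dissipativity through the available storage follows~\cite{Willems,GM}.

\section{Examples}
\label{sec:examples}

The first example falls within our assumptions. The remaining ones show their role.

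\subsection{A Nonlinear Example with Noise and a Constraint}

We modify the scalar example of~\cite{ZG} to
\begin{align*}
x_+&=0.01\,u(1-x)+wx,\qquad x\le c,\\
L(x,u)&=-1.5\,u+2\,ux+0.1\,(u-4)^2.
\end{align*}
Here $u$ ranges over a finite subset of $[0,20]$, and $w$ has any law on $[0.94,0.98]$. The original dynamics correspond to $w=0.96$. The interval $[0,1]$ is invariant, and the slope $w-0.01u$ lies in $[0.74,0.98]$, so Assumption~\ref{ass:sys} holds. For each $\gamma\in\,]0,1[$, all our results apply. If $\gamma<1/2$, Remark~\ref{rem:finite} shows that they hold for Lebesgue almost every choice of $c$ and of a constant price for each input.

\subsection{Persistent Switching and Discontinuity}

Let $x_+=(x+w)/2$ on $[0,1]$, with $w$ uniform on $\{0,1\}$. Take $u\in\{0,1\}$, $L=u(x-1/3)$ and an inactive constraint. The invariant law is uniform on $[0,1]$. For every small cost perturbation, the optimal input switches near $x=1/3$. Thus, with noise, the long-run regime cannot in general be kept away from the switching set.

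Next, let $x_+=(x+u)/2$ with $L=-u$, $h=(x+u)/2$, $c\in\,]1/2,1[$ and $\gamma<1/2$. The value is at most $-1$ for $x\le2c-1$, and at least $-\gamma/(1-\gamma)>-1$ otherwise. This jump survives all small perturbations of the cost and of $c$.

\subsection{Necessity of the Assumptions}

\emph{The constraint bound must be perturbed.} Let $x_+=ax+q-u$ with $u\in\{0,1\}$ and $1-a<q<1$, on $\XX=[\frac{q-1}{1-a},\frac{q}{1-a}]$. Take $h=\max\{-x,x-1\}$ and $c=0$. Along a feasible trajectory, $x_k+\sum_{i<k}u_i$ follows the lift of the map $x\mapsto ax+q \bmod 1$, with both one-sided values allowed at the integers. This lift is strictly increasing and commutes with integer translations. Hence the average input always equals the rotation number, which is irrational for suitable $q$~\cite{LN}. There is then no feasible periodic orbit, whatever the cost.

\emph{The cost must be perturbed.} If $L=0$ and the constraint is inactive, every input sequence is optimal.

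\emph{The input set must be finite.} Let $\XX=\UU$ be the circle of length one, with $x_+=u$ and an inactive constraint. Take the cost $d(u,x+\alpha)+g(x,u)$, where $\alpha$ is irrational and $g$ is $\varepsilon$-Lipschitz in each argument. The value of the policy $u=x+\alpha$ is Lipschitz with constant $2\varepsilon/(1-\gamma)$. If $\varepsilon+2\varepsilon/(1-\gamma)<1$, this value solves the Bellman equation with the unique minimizer $u=x+\alpha$. The optimal closed loop is then an irrational rotation for every such $g$.

\emph{The contraction cannot be dropped.} For $x_+=x+\alpha$ on the circle, no choice of cost or constraint produces a periodic orbit.

\section{Conclusions}
\label{sec:conclusions}

We have considered discounted problems for contracting systems on a compact state space, with finitely many inputs, Lipschitz data, hard constraints and i.i.d.\ noise. For almost every cost perturbation and constraint bound, the optimal closed loop is stable pathwise and in distribution, SDSD holds with respect to its periodic laws, and long-horizon MPC recovers this behavior.

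The results do not decide stability for an individual problem, and they give no bound on the period, the number of regimes or the required horizon. Obtaining such bounds remains open. So do the cases of mixed continuous and discrete inputs, and of systems which contract only along nearly optimal trajectories.

\end{document}
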